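# Sharp Memory Sizes for Total and Approximate Recall with Spherical Activation Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A memory with real addresses is read by pooling the locations within distance $r$ of the input. I determine how far its locations must extend. Every smooth pattern can be recalled exactly near a compact input region, from an open region of locations, if and only if a certain chain of collinear points is absent. For an input ball of radius $a$ and a concentric location ball of radius $b$, in dimension $n\ge2$, this means $b^2>a^2+(2\lfloor a/r\rfloor+1)r^2$. For approximate recall in $L^p$, $1\le p<\infty$, the threshold depends on the parity of $n$. When $a\ge r$ it is $r\lceil a/r\rceil$ in odd dimensions and $r\lfloor a/r\rfloor$ in even dimensions. The behavior at this threshold is also decided, unless $a/r$ is an integer.

## 1.0 Introduction

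Danforth (1991) studied associative memories in which every possible location is present. He showed that, when the read rule is invertible, writing with its inverse gives *total recall* in one step. For real addresses he confined the inputs to a ball and proposed a series for the inverse of a radial rule. The *spherical* rule, which is the Euclidean form of Kanerva's, was left for further work.

I take up that case and ask the following questions. Which locations are really *needed*? Is it enough that they fill the region of the inputs? If not, how much *farther* must they reach? Does the answer change when recall need only be *approximate*?

Let the activation radius be $r$. Let the inputs fill a ball of radius $a$ in $\mathbb R^n$, and the locations a concentric ball of radius $b$. For $n\ge2$, total recall of smooth patterns turns out to be possible exactly when

$$b^2>a^2+(2\lfloor a/r\rfloor+1)\,r^2 . \tag{EQ 1}$$

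This is a case of a criterion that holds for regions of any shape. The proof also shows that, for $n\ge 2$, the spherical rule has no inverse when the locations are confined to the input ball, even if the inverse is allowed to be a distribution.

Approximate recall behaves differently. For $a\ge r$, the critical value of $b$ is $a$ rounded *up* to a multiple of $r$ in odd dimensions, and $a$ rounded *down* in even dimensions. So in even dimensions the locations can occupy a smaller ball than the inputs.

### 1.1 An example of a blind chain

Take $n=1$ and $r=1$. If location $t$ holds the value $w(t)$, reading at $x$ returns $y(x)=\int_{x-1}^{x+1}w(t)\,dt$. Then $y'(x)=w(x+1)-w(x-1)$, and so

$$y'(x-1)+y'(x+1)=w(x+2)-w(x-2).$$

Let the inputs fill $[-1.1,1.1]$ and the locations fill $(-1.9,1.9)$. The right side vanishes for $|x|<0.1$. Whatever is stored, $y(x-1)+y(x+1)$ is constant there. The pattern $y(x)=x$ therefore cannot be recalled, even approximately.

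The inputs $-1$ and $1$ form a *chain*. The location $0$ between them cancels from the sum, and the locations $\pm2$ beyond them are missing.

Now keep $a=1.1$ and raise the dimension. Total recall requires $b>\sqrt{4.21}\approx2.05$ for every $n\ge2$. Approximate recall holds exactly when $b\ge2$ in three dimensions, and exactly when $b>1$ in the plane.

## 2.0 Overview

Section 3.0 defines the two kinds of recall and splits the activation rule into two waves.

Section 4.0 characterizes total recall for arbitrary regions and derives (EQ 1).

Section 5.0 proves the upper bounds for approximate recall.

Section 6.0 constructs the examples that give the matching lower bounds.

Section 7.0 collects the results and states what is left open.

## 3.0 Notation

Lengths are measured in units of $r$, so $r=1$ until section 7.0. The open ball of radius $a>0$ about the origin is $B_a$. Functions may be complex valued. Since the rule is real, the results for real patterns follow by taking real parts. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$.

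Fix integers $n\ge1$ and $m\ge0$. The activation rule and the read operator are

$$\chi(x)=\begin{cases}(1-|x|^2)^m&|x|<1,\\0&\text{otherwise,}\end{cases}\qquad Aw=\chi*w. \tag{EQ 2}$$

The hard threshold is $m=0$. Larger values of $m$ soften the edge, and none of the thresholds will depend on $m$.

### 3.1 Total and approximate recall

Let $X\subset\mathbb R^n$ be a compact set of inputs and $Y\subset\mathbb R^n$ an open set of locations. The pair has **total recall** if for every $y\in C^\infty(\mathbb R^n)$ there is a store $w\in C_c^\infty(Y)$ with $Aw=y$ on a neighborhood of $X$.

Fix $1\le p<\infty$. The radii $(a,b)$ have **approximate recall** if the finite sums $\sum_j w_j\chi(x-\dot x_j)$, with locations $\dot x_j\in B_b$, are dense in $L^p(B_a)$.

Call $f\in L^1(\mathbb R^n)$ **invisible** if

$$f=0\ \text{ outside }\overline B_a,\qquad Af=0\ \text{ on }B_b. \tag{EQ 3}$$

By the Hahn–Banach theorem, approximate recall holds if the only invisible function is zero. It fails if there is a nonzero bounded invisible function. These two tests apply to all $p$ at once.

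### 3.2 Bessel functions

For $\mu\in\{-\frac12,0,\frac12,1,\dots\}$ put

$$\iota_\mu(z)=z^{-\mu}I_\mu(z),\qquad \kappa_\mu(z)=z^\mu K_\mu(z),$$

where $I_\mu$ and $K_\mu$ are the modified Bessel functions. When $0\le\arg s\le\pi$, the symbol $-s$ means $e^{-i\pi}s$. I use the following standard facts (Olver et al., 2010, chapter 10).

**(B1)** The function $\iota_\mu$ is even and entire, its even Taylor coefficients are positive, and $|\iota_\mu(z)|\le\iota_\mu(0)e^{|\operatorname{Re}z|}$. For $\mu>-\frac12$, $\iota_\mu(it)\to0$ as $t\to\infty$. The function $\iota_{-1/2}(it)$ is a multiple of $\cos t$.

**(B2)** As $|z|\to\infty$, $\kappa_\mu(z)\sim\sqrt{\pi/2}\,z^{\mu-1/2}e^{-z}$ uniformly for $|\arg z|\le\pi$. As $z\to0$, $z^2\kappa_\mu(z)\to0$. For $\mu>0$, $\kappa_\mu$ is continuous at $0$ and has no zero in the closed right half-plane.

**(B3)** If $\mu$ is an integer, $\kappa_\mu(z)$ is an entire function plus $(-1)^{\mu+1}z^{2\mu}\iota_\mu(z)\log z$. If $\mu>0$ is not an integer, $\kappa_\mu(z)$ is $e^{-z}$ times a polynomial. The function $\kappa_{-1/2}(z)$ is a multiple of $e^{-z}/z$.

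**(B4)** $\kappa_\mu(-s)-\kappa_\mu(s)=i\pi e^{-i\pi\mu}s^{2\mu}\iota_\mu(s)$.

### 3.3 The two waves

Put $\nu=n/2+m$ and

$$\alpha(s)=\kappa_\nu(s),\qquad\beta(s)=\kappa_\nu(-s),\qquad h(s)=e^s\kappa_\nu(s).$$

The transform of the rule is $\hat\chi(\xi)=c_0\,\iota_\nu(i|\xi|)$ with $c_0>0$ (Stein and Weiss, 1971, chapter IV). By (B4),

$$|\xi|^{2\nu}\hat\chi(\xi)=c\,(\beta-\alpha)(i|\xi|),\qquad c=c_0/(i\pi). \tag{EQ 4}$$

The cancellation in section 1.1 is an instance of the telescoping identity

$$(\beta-\alpha)P_k=\beta^{k+1}-\alpha^{k+1},\qquad P_k=\sum_{j=0}^k\alpha^j\beta^{k-j}. \tag{EQ 5}$$

### 3.4 Operators

A Fourier multiplier, its kernel, and the associated convolution operator are denoted by the same letter. Operators act on the union of the Sobolev spaces $H^\sigma$.

A multiplier is *negligible* if it is bounded and decays faster than every power of $|\xi|$. It then maps each Sobolev space boundedly into every other. The sign $\equiv$ means equality up to a negligible multiplier.

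An *elliptic symbol* of order $d$ is a function that is smooth for $|\xi|\ge1$, has derivatives of order $j$ that are $O(|\xi|^{d-j})$, and has modulus at least a positive multiple of $|\xi|^d$ there. By (B2) and Cauchy's estimates, $h(\pm i|\xi|)$ are elliptic symbols. They are also continuous and nowhere zero.

## 4.0 Total recall

Convolution with $\chi$ has a fundamental solution (Ehrenpreis, 1960). Writing with it, and discarding the locations that are never read, gives total recall on balls when $b>a+1$. Hörmander (1962) related the solvability of convolution equations to the location of singularities. Quinto (1993) analyzed how singularities at antipodal points cancel in spherical means of one radius. I combine these ideas to treat the case where locations that would be read are absent.

A **chain** is a set of points

$$z-ke,\ \ z-(k-2)e,\ \ \dots,\ \ z+ke,$$

where $k\ge0$ is an integer and $|e|=1$. Its **exits** are the two points $z\pm(k+1)e$. The chain is **blind** if it lies in $X$ and neither exit lies in $Y$.

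### 4.1 How singularities move

Regard the wave front set $WF(g)$ as a set of pairs $(x,e)$ with $|e|=1$. Its projection on $x$ is the singular support of $g$. Three standard facts are needed (Hörmander, 1983–85, Theorem 8.1.4 and sections 18.1 and 23.1).

**(W1)** Each single pair $(z,e)$ is the wave front set of some compactly supported distribution.

**(W2)** Let a locally bounded multiplier equal $e^{-it|\xi|}$ times an elliptic symbol for $|\xi|\ge1$. It changes $WF(g)$ into $\{(x+te,e):(x,e)\in WF(g)\}$.

**(W3)** Let $\phi\in C_c^\infty(\mathbb R^n\times S^{n-1})$. Let $Q$ be the pseudodifferential operator with symbol $\phi(x,\xi/|\xi|)$, cut off smoothly near $\xi=0$. Then $Q$ is bounded on each $H^\sigma$, and $WF(Qg)\subset\operatorname{supp}\phi$. If $\phi=1$ on $O\times S^{n-1}$ with $O$ open, then $Qg-g$ is smooth on $O$.

Throughout section 4.0, $\alpha$, $\beta$ and $P_k$ are evaluated at $s=i|\xi|$. By (W2), $\alpha$ moves $(x,e)$ to $(x+e,e)$, and $\beta$ moves it to $(x-e,e)$. Let $\Lambda$ equal $c|\xi|^{-2\nu}$ for $|\xi|\ge1$ and $1$ elsewhere. It moves nothing, and (EQ 4) gives

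$$A\equiv\Lambda(\beta-\alpha). \tag{EQ 6}$$

### 4.2 A blind chain prevents recall

Fix a chain and a compact neighborhood $E$ of it. Let $\mathcal E$ be the Fréchet space of smooth functions supported in $E$. I prove the following.

> *Some $y\in\mathcal E$ agrees near the chain with $Aw$ for no compactly supported distribution $w$ whose support avoids both exits.*

Let $O_j$ be the open $1/j$-neighborhood of the chain. Let $Z_j$ be the set of points of $\overline B_j$ at distance at least $1/j$ from both exits. Define

$$\mathcal G_j=\{(y,w)\in\mathcal E\times H^{-j}:\ \operatorname{supp}w\subset Z_j,\ \ Aw=y\text{ on }O_j\}.$$

This is a closed subspace of $\mathcal E\times H^{-j}$.

If the claim is false, the projections of the $\mathcal G_j$ cover $\mathcal E$. By Baire's theorem one of them is not meager. That projection is onto and open (Rudin, 1991, Theorem 2.11). So there are $j$, $M$ and $C$ such that every $y\in\mathcal E$ has a store $w$ with

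$$(y,w)\in\mathcal G_j,\qquad\|w\|_{H^{-j}}\le C\|y\|_{C^M}. \tag{EQ 7}$$

Choose $g$ with $WF(g)=\{(z,e)\}$ by (W1). The $k+1$ terms of $P_kg$ are singular at distinct points, so the singular support of $P_kg$ is exactly the chain. By (EQ 5) and (EQ 6), $AP_kg$ is singular only at the exits.

Put $f=\eta P_kg$, where $\eta\in C_c^\infty(O_j\cap\operatorname{int}E)$ equals one near the chain. Then $f$ is not smooth. Since $f-P_kg$ is smooth, $Af$ is smooth near $Z_j$.

For $(y,w)\in\mathcal G_j$ and every multi-index $\gamma$,

$$\langle\partial^\gamma f,y\rangle=\langle w,\partial^\gamma Af\rangle.$$

Indeed, this holds for fine mollifications of $f$ because $\chi$ is even. One may pass to the limit because $y$ is smooth and $Af$ is smooth near $\operatorname{supp}w$.

Now (EQ 7) gives $|\langle\partial^\gamma f,y\rangle|\le C_\gamma\|y\|_{C^M}$, with $M$ independent of $\gamma$. Take $y=\zeta(x) e^{-ix\cdot\xi}$, where $\zeta\in\mathcal E$ equals one near $\operatorname{supp}f$. It follows that $|\xi^\gamma\hat f(\xi)|\le C'_\gamma(1+|\xi|)^M$ for every $\gamma$. Thus $f$ is smooth, a contradiction.

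In particular, a pair $(X,Y)$ with a blind chain does not have total recall.

### 4.3 A write rule with smooth error

Suppose now that no chain is blind. For each $x\in X$ and unit vector $e$, there are a sign $\epsilon$ and an integer $N\ge1$ such that

$$x+\epsilon e,\ x+3\epsilon e,\ \dots,\ x+(2N-1)\epsilon e\in Y,\qquad x+2N\epsilon e\notin X. \tag{EQ 8}$$

To see this, walk from $x$ in steps of $\epsilon e$. Stop at the first odd step outside $Y$ or even step outside $X$. The walk stops because $X$ is bounded. If it stops at an odd step for both signs, the even points visited form a blind chain.

Condition (EQ 8) is open in $(x,e)$. Hence there are finitely many $\phi_i\in C_c^\infty(\mathbb R^n\times S^{n-1})$ with the following properties. Their sum is one on $O_1\times S^{n-1}$ for some open $O_1\supset X$, and on $\operatorname{supp}\phi_i$ a single choice $(\epsilon_i,N_i)$ satisfies (EQ 8).

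As $(x,e)$ ranges over these supports, the points $x+2N_i\epsilon_ie$ fill a compact set disjoint from $X$. Shrink $O_1$ to avoid that set. The odd points in (EQ 8) fill a compact subset of $Y$. Let $\eta\in C_c^\infty(Y)$ equal one near that subset.

Let $Q_i$ be the operator of (W3) belonging to $\phi_i$, and define

$$R=\eta\sum_iR_iQ_i,\qquad
R_i=\begin{cases}\ \ \Lambda^{-1}\sum_{j=0}^{N_i-1}\alpha^j\beta^{-j-1}&\epsilon_i=+1,\\[2pt]-\Lambda^{-1}\sum_{j=0}^{N_i-1}\beta^j\alpha^{-j-1}&\epsilon_i=-1.\end{cases} \tag{EQ 9}$$

The terms of $R_i$ place singularities at distances $1,3,5,\dots$ from the input. They play the part of the layers in Danforth's onion. Summing the geometric series gives

$$AR_i\equiv1-(\alpha/\beta)^{\epsilon_iN_i}.$$

Let $y\in L^2$. By (W2) and (W3), $\eta=1$ near the singular support of $R_iQ_iy$, so multiplication by $\eta$ changes that term only by a smooth function. Also $(\alpha/\beta)^{\epsilon_iN_i}Q_iy$ is smooth on $O_1$, and so is $\sum_iQ_iy-y$. Therefore $ARy-y$ is smooth on $O_1$.

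The operator $R$ is bounded from $L^2$ into some Sobolev space, and it maps $C_c^\infty(\mathbb R^n)$ into $C_c^\infty(Y)$.

### 4.4 Removing the error

Take $\zeta\in C_c^\infty(O_1)$ equal to one on a bounded open set $O\supset X$. Put $Ty=\zeta\,(ARy-y)$. By the closed graph theorem, $T$ is bounded from $L^2$ to $H^1$. Its values are supported in a fixed compact set, so $T$ is compact on $L^2$. The range of $I+T$ is therefore the common kernel of finitely many functionals $f_1,\dots,f_d\in L^2$.

Let $\mathcal S$ be the space of $y\in C_c^\infty(\mathbb R^n)$ that equal $Aw$ on $O$ for some $w\in C_c^\infty(Y)$. Suppose $y\in C_c^\infty$ and $y=y_1+Ty_1$ with $y_1\in L^2$. Then $y_1\in C_c^\infty$, and $y=ARy_1$ on $O$. So $\mathcal S$ contains every test function annihilated by $f_1,\dots,f_d$.

Let $\mathcal S^\perp$ be the space of all linear functionals on $C_c^\infty$ that vanish on $\mathcal S$. It lies in the span of $f_1,\dots,f_d$. Its members are supported in $\overline O$, because any test function vanishing on $O$ belongs to $\mathcal S$.

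I finish with an argument familiar from control theory (Bardos, Lebeau and Rauch, 1992). The space $\mathcal S$ is invariant under $\partial/\partial x_1$, hence so is $\mathcal S^\perp$. If this finite-dimensional space were nonzero, it would contain an eigenvector $f$. Then $(i\xi_1-\lambda)\hat f=0$ for some $\lambda$, which forces the continuous function $\hat f$ to vanish. So $\mathcal S^\perp=0$ and $\mathcal S=C_c^\infty$.

Every smooth pattern agrees on $O$ with a test function. Together with section 4.2, this proves the first result.

> **Theorem 1. For every rule (EQ 2) and every $n\ge1$, a compact input set $X$ and an open location set $Y$ have total recall if and only if there is no blind chain.**

### 4.5 Balls

Let $n\ge2$, $X=\overline B_a$ and $Y=B_b$. Apply the parallelogram law to the two ends of a blind chain, and then to its two exits. This gives

$$|z|^2+k^2\le a^2,\qquad|z|^2+(k+1)^2\ge b^2.$$

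Hence $k\le\lfloor a\rfloor$ and $b^2\le a^2+2\lfloor a\rfloor+1$. Conversely, suppose the last inequality holds. Take $k=\lfloor a\rfloor$ and $z\perp e$ with $|z|^2=a^2-k^2$. This chain is blind.

> **Theorem 2. For every rule (EQ 2) and every $n\ge2$, the pair $(\overline B_a,B_b)$ has total recall if and only if $b^2>a^2+2\lfloor a\rfloor+1$.**

Moving the location ball off center does not help. In the converse one simply takes $e$ perpendicular to the displacement and $z$ opposite to it.

Finally, take $k=\lceil a\rceil-1$ and $z\perp e$, with $|z|^2$ slightly less than $a^2-k^2$. This chain lies in the open ball $B_a$, and its exits lie outside $\overline B_a$. By section 4.2, some $y\in C_c^\infty(B_a)$ is recalled on $B_a$ from no distribution supported in $\overline B_a$.

So for $n\ge2$ neither the series in Danforth's equation 166 nor any other kernel inverts these rules when the locations are confined to the input ball. His footnote 6 anticipates that a boundary may interfere with the derivation.

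## 5.0 Upper bounds for approximate recall

Uniqueness theorems for means of a single radius go back to John (1955) and are developed at length by Volchkov (2003). John's local theorem starts from a ball of the activation radius on which the function is already known to vanish. The support theorem of Agranovsky and Kuchment (2009) uses the spheres lying outside a convex set. Neither kind of information is available in (EQ 3).

The immediate bound is $b\ge a+1$, for then $Af$ vanishes everywhere and $\hat f\hat\chi=0$. I know of no earlier determination of the least $b$ in dimensions $n\ge2$.

Throughout this section $f$ is invisible, and

$$k=\lfloor a\rfloor,\qquad b>k.$$

### 5.1 Splitting the transform

Let $H$ be a homogeneous harmonic polynomial of degree $l$, and put $\mu=n/2+l-1$. Define

$$\Psi_s(x)=H(x)\,\iota_\mu(s|x|),\qquad F(s)=\int f\,\Psi_s\,dx,\qquad G(s)=s^{2l}F(s).$$

Both $F$ and $G$ are even and entire.

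It is enough to show that $F=0$ for every $H$. In that case, by (B1), $f$ is orthogonal to all the products $H(x)|x|^{2j}$. These span the polynomials, so $f=0$.

For $\rho>0$, the function $\Psi_{i\rho}$ is a multiple of $\int_{S^{n-1}}e^{i\rho x\cdot\omega}H(\omega)\,d\omega$ (Stein and Weiss, 1971, chapter IV). Hence $A\Psi_s=c_0\iota_\nu(s)\Psi_s$ for $s=i\rho$, and by analyticity for all $s$. With $u=Af$, this gives

$$\int u\,\Psi_s\,dx=c_0\,\iota_\nu(s)F(s). \tag{EQ 10}$$

The function $u$ is continuous and supported in $b\le|x|\le a+1$. It can therefore be tested against Bessel functions that are singular at the origin. For $|\arg s|\le\pi$ put

$$U(s)=\frac{(-1)^{m+1-l}}{c_0}\,s^{2m+2}\int u(x)H(x)|x|^{-2\mu}\kappa_\mu(s|x|)\,dx,$$

and for $0\le\arg s\le\pi$ put $V(s)=U(-s)$.

The functions $U,V,\alpha,\beta$ are holomorphic in the upper half-plane and continuous on its closure. Note that $2m+2+2\mu=2\nu+2l$ and $\nu-\mu=m+1-l$. Using (B4) for $\mu$, then (EQ 10), then (B4) for $\nu$, one finds

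$$V-U=(\beta-\alpha)\,G. \tag{EQ 11}$$

Put $\tau=|\operatorname{Re}s|$. Write $g\lesssim e^{t\tau}$ if $|g(s)|\le C(1+|s|)^Me^{t\tau}$ for some $C$ and $M$. In the closed first quadrant, (B1) and (B2) give

$$\alpha\lesssim e^{-\tau},\quad\beta\lesssim e^{\tau},\quad G\lesssim e^{a\tau},\quad U\lesssim e^{-b\tau},\quad V\lesssim e^{(a+1)\tau}. \tag{EQ 12}$$

For large $|s|$ one also has $1/\alpha\lesssim e^\tau$ and $1/\beta\lesssim e^{-\tau}$. In the second quadrant the same bounds hold with $\alpha,\beta$ exchanged and $U,V$ exchanged. In both quadrants $P_k\lesssim e^{k\tau}$.

### 5.2 The two waves separate

Multiply (EQ 11) by $P_k$ and use (EQ 5). The result says that one function has two expressions,

$$W=UP_k-G\alpha^{k+1}=VP_k-G\beta^{k+1}.$$

Estimate the first expression in the first quadrant and the second expression in the second. This gives

$$W\lesssim e^{-\delta\tau},\qquad\delta=\min(b-k,\ k+1-a)>0.$$

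For large $M$, the function $W_1=W/(s+i)^M$ is thus bounded and holomorphic in the upper half-plane. It is continuous up to the real axis and decays exponentially along it. Hence

$$\int_{-\infty}^\infty\frac{\log|W_1(t)|}{1+t^2}\,dt=-\infty .$$

A bounded holomorphic function with this property vanishes identically (Koosis, 1988, chapter III). Therefore

$$\boxed{\,UP_k=G\alpha^{k+1},\qquad VP_k=G\beta^{k+1}.\,} \tag{EQ 13}$$

### 5.3 Even dimensions

Let $n$ be even and $k\ge1$. Then $\mu$ and $\nu$ are integers. By (B3), $\alpha$ and $U$ are polynomials in $\log s$ with entire coefficients. The degree of $\alpha$ is exactly one, and the degree of $U$ is at most one. By (B4), $\beta=\alpha+D$, where $D$ is a nonzero entire function.

If a polynomial in $\log s$ with entire coefficients vanishes identically, then its coefficients vanish. This is because continuation around the origin gives it the infinitely many roots $\log s+2\pi ij$. So (EQ 13) is an identity between polynomials in one indeterminate over the field of meromorphic functions.

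In that polynomial ring, $P_k$ leaves the nonzero remainder $D^k$ on division by the linear polynomial $\alpha$. Thus $P_k$ is prime to $\alpha$, and $\alpha^{k+1}$ must divide $U$. But $\alpha^{k+1}$ has degree $k+1\ge2$. It follows that $U=0$, then $G=0$, and finally $f=0$.

> **If $n$ is even, $a\ge1$ and $b>\lfloor a\rfloor$, the only invisible function is zero.**

### 5.4 Odd dimensions and small input balls

Now let $n$ be odd, or let $k=0$. Assume also that $b\ge k+1$ or $a=k$. Consider

$$\Phi=\frac G{P_k}=\frac U{\alpha^{k+1}}=\frac V{\beta^{k+1}}.$$

This function is even and entire. For $k=0$ it equals $G$. For odd $n$, the functions $U,V,\alpha,\beta$ are entire by (B3), $P_k$ is even, and $\alpha$ and $\beta$ have no common zero by (B2).

By (EQ 12) and the bounds following it, the last two expressions for $\Phi$ give

$$\Phi\lesssim e^{(k+1-b)\tau}\qquad\text{and}\qquad\Phi\lesssim e^{(a-k)\tau}$$

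in the upper half-plane. By evenness these hold everywhere. One of the two exponents is at most zero, so $\Phi$ is a polynomial. Since $s^{2l}F=\Phi P_k$ and $P_k(0)\ne0$, we have $F=\Phi_1P_k$ for a polynomial $\Phi_1$.

As $t\to\infty$, $F(it)\to0$. This follows from (B1) by dominated convergence, or by the Riemann–Lebesgue lemma when $\mu=-\frac12$.

On the other hand, $\alpha(it)=\beta(it)$ at each positive zero $t$ of the Bessel function $J_\nu$. At these points $|P_k(it)|=(k+1)|\alpha(it)|^k$, which is bounded away from zero by (B2) because $\nu\ge\frac12$. So $\Phi_1$ tends to zero along an unbounded sequence. Hence $\Phi_1=0$ and $f=0$.

> **If $n$ is odd or $a<1$, and if $b\ge\lceil a\rceil$ and $b>a$, the only invisible function is zero.**

## 6.0 Lower bounds for approximate recall

I now construct invisible functions, using two classical properties of the wave equation. In every dimension, $\cos(t|\xi|)$ is the transform of a distribution supported in $|x|\le|t|$. In odd dimensions, including $n=1$, the functions $\cos(t|\xi|)$ and $|\xi|\sin(t|\xi|)$ are transforms of distributions supported on the sphere $|x|=|t|$. The latter property is Huygens' principle.

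### 6.1 Odd dimensions and small input balls

Suppose $b<\lceil a\rceil$, and put $k=\lceil a\rceil-1$. Choose $\varepsilon>0$ with $k+\varepsilon\le a$ and $b+\varepsilon\le k+1$. Choose a nonzero $g\in C_c^\infty(B_\varepsilon)$.

If $k=0$, take $f=\Delta^{m+1}g$. Then $Af=(\Delta^{m+1}\chi)*g$, and $\Delta^{m+1}\chi$ is supported on the unit sphere. So $f$ is nonzero and invisible, in any dimension.

If $n$ is odd, then $2\nu+1$ is an even integer. Define $f$ by

$$\hat f=|\xi|^{2\nu+1}P_k(i|\xi|)\,\hat g,\qquad\text{so that}\qquad\widehat{Af}=c\,|\xi|\,(\beta^{k+1}-\alpha^{k+1})(i|\xi|)\,\hat g. \tag{EQ 14}$$

Both $P_k(s)$ and $s(\beta^{k+1}-\alpha^{k+1})(s)$ are even, and by (B3) they are sums of polynomials times exponentials. At $s=i|\xi|$ they are therefore combinations of $\cos(j|\xi|)$ and $|\xi|\sin(j|\xi|)$ whose coefficients are polynomials in $|\xi|^2$. In the first, $0\le j\le k$. In the second, only $j=k+1$ occurs.

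By Huygens' principle, $f$ is a nonzero member of $C_c^\infty(B_{k+\varepsilon})$, and $Af$ vanishes on $B_{k+1-\varepsilon}$.

> **If $n$ is odd or $a<1$, and if $b<\lceil a\rceil$, there is a nonzero smooth invisible function.**

### 6.2 A write rule on an interval

Even dimensions need a different construction, since Huygens' principle fails there. The main step is an inversion formula on the line. Its shape is borrowed from the formula of Gohberg and Semencul (1972) for finite Toeplitz operators.

In sections 6.2 and 6.3, $\alpha$ and $\beta$ denote the multipliers on $\mathbb R$ given by

$$\alpha=e^{-i\rho}h(i\rho),\qquad\beta=e^{i\rho}h(-i\rho),$$

where $h$ takes its values from the closed right half-plane. Put $L=\beta-\alpha$. It is odd in $\rho$, so (B4) gives

$$L(\rho)=i\pi\,\rho^{2m+1}|\rho|^{n-1}\iota_\nu(i\rho). \tag{EQ 15}$$

The functions $h$ and $1/h$ are holomorphic in the right half-plane. On its closure they are continuous and polynomially bounded. The Paley–Wiener theorem then shows that, for every integer $j$, the kernels satisfy

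$$\operatorname{supp}\alpha^j\subset[j,\infty),\qquad\operatorname{supp}\beta^j\subset(-\infty,-j]. \tag{EQ 16}$$

The kernel of a monomial $\alpha^j\beta^{j'}$ is singular only at its *center* $j-j'$. Let $[\alpha^j\beta^{j'}]$ be this kernel times a smooth cutoff that equals one near the center and is supported within distance $\frac12$ of it. Then

$$[\alpha^j\beta^{j'}]\equiv\alpha^j\beta^{j'}.$$

To check this, split the multiplier into a bounded part of compact support and a part equal to $e^{-i(j-j')\rho}$ times an everywhere smooth symbol. The first part is negligible both before and after the cutoff. The kernel of the second agrees with a Schwartz function away from the center.

Fix an integer $k\ge1$, put $J=(-k,k)$, and define

$$\lambda=\sum_{j=0}^{k-1}[\alpha^j\beta^{k-1-j}]\equiv P_{k-1},\qquad\theta=\sum_{j=0}^k[\alpha^{j-k}\beta^{-j}]\equiv\frac{P_k}{(\alpha\beta)^k}.$$

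Both kernels are supported in $[-k,k]$. For the two extreme terms $[\alpha^{-k}]$ and $[\beta^{-k}]$ of $\theta$, this follows from (EQ 16). All other terms have centers in $[1-k,k-1]$.

Choose an integer $\sigma\ge0$ such that $\lambda$ and $\theta$ map $H^\sigma$ to $L^2$ and $L^2$ to $H^{-\sigma}$. Let $\Pi_+$ and $\Pi_-$ be multiplication by the indicator functions of the positive and negative half-lines. For $v\in H^\sigma(\mathbb R)$ define

$$\boxed{\,Sv=\lambda\Pi_+\theta v-\theta\Pi_+\lambda v=\theta\Pi_-\lambda v-\lambda\Pi_-\theta v.\,} \tag{EQ 17}$$

The two forms agree because $\lambda\theta=\theta\lambda$. The first is supported in $[-k,\infty)$ and the second in $(-\infty,k]$. So $Sv$ is a member of $H^{-\sigma}$ supported in $[-k,k]$.

By (EQ 5), $L\lambda\equiv\lambda_--\lambda_+$ and $L\theta\equiv\theta_--\theta_+$, where

$$\lambda_-=[\beta^k],\quad\lambda_+=[\alpha^k],\quad\theta_-=[\alpha^{-k}\beta],\quad\theta_+=[\alpha\beta^{-k}].$$

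The kernels $\lambda_+,\theta_+$ are supported in $[k,\infty)$, and $\lambda_-,\theta_-$ in $(-\infty,-k]$. For $\lambda_\pm$ this is (EQ 16), while $\theta_\pm$ have centers $\pm(k+1)$.

Consequently, for any $g\in L^2$, we have $\lambda_+\Pi_+g=0$ and $\lambda_-\Pi_+g=\lambda_-g$ on $J$. The same holds for $\theta_\pm$. So on $J$, up to negligible multipliers applied to $\Pi_+\theta v$ and $\Pi_+\lambda v$, the distribution $LSv$ equals $(\lambda_-\theta-\theta_-\lambda)v$. Since $P_k-\beta P_{k-1}=\alpha^k$,

$$\lambda_-\theta-\theta_-\lambda\equiv\frac{\beta^k(P_k-\beta P_{k-1})}{(\alpha\beta)^k}=1.$$

Thus $v\mapsto(LSv-v)|_J$ is bounded from $H^\sigma(\mathbb R)$ to $H^{\sigma+1}(J)$. After composition with a bounded extension operator, $LS$ becomes the identity plus a compact operator on $H^\sigma(J)$. It follows that the space

$$\mathcal R=\{v\in H^\sigma(J):\ v=L\psi\text{ on }J\text{ for some }\psi\in H^{-\sigma}\text{ supported in }[-k,k]\}$$

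has finite codimension in $H^\sigma(J)$.

### 6.3 Even dimensions

Suppose $a\ge1$, $b\le k=\lfloor a\rfloor$ and $b<a$. Define

$$\mathcal N=\{\psi\in H^{-\sigma}(\mathbb R):\ \operatorname{supp}\psi\subset[-a,a],\ \ L\psi=0\text{ on }(-b,b)\}.$$

This space is infinite dimensional. At least one of the following two cases applies.

- If $b<k$, then $C_c^\infty((b,k))\cap\mathcal R$ is infinite dimensional. The corresponding distributions $\psi$ lie in $\mathcal N$.
- If $a>k$, the functions $g\in C_c^\infty((k,a))$ with $Lg|_J\in\mathcal R$ form an infinite-dimensional space. For each such $g$, choose $\psi$ supported in $[-k,k]$ with $L\psi=Lg$ on $J$. Then $g-\psi$ lies in $\mathcal N$ and equals $g$ on $(k,a)$.

Since $L$ is odd, $\mathcal N$ is invariant under reflection. So its even part or its odd part is infinite dimensional. Take $\psi$ in that part, and fix an integer $N>\sigma+n$ of the same parity.

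Impose the $N$ linear conditions that $\hat\psi$ vanish to order $N$ at zero. Then $\hat\varphi=\hat\psi/\rho^N$ is the transform of an even continuous function $\varphi$ supported in $[-a,a]$, namely a multiple of the $N$-fold primitive of $\psi$. By the Cauchy–Schwarz inequality, $\hat\varphi(\rho)|\rho|^{n-1}$ is integrable. Define a continuous function $v$ by

$$\hat v(\rho)=\hat\varphi(\rho)\,|\rho|^{n-1}\iota_\nu(i\rho).$$

By (EQ 15), the derivative of $v$ of order $N+2m+1$ is a multiple of $L\psi$. So on $(-b,b)$, $v$ is a polynomial of degree at most $N+2m$. Finitely many further linear conditions make this polynomial zero. Some $\psi\ne0$ satisfies all the conditions imposed.

Return to $\mathbb R^n$ by setting

$$\hat f(\xi)=\hat\varphi(|\xi|)=\int_{-a}^a\varphi(t)\cos(t|\xi|)\,dt.$$

This transform is integrable and nonzero, so $f$ is continuous and nonzero. The integral shows that $f$ is supported in $\overline B_a$. Fourier inversion in polar coordinates gives

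$$Af(x)=\text{const}\int_{S^{n-1}}v(x\cdot\omega)\,d\omega,$$

which vanishes for $|x|<b$.

> **If $a\ge1$, $b\le\lfloor a\rfloor$ and $b<a$, there is a nonzero continuous invisible function.**

## 7.0 Summary and conclusions

I restore the activation radius $r$. The rule is $(1-|x-\dot x|^2/r^2)^m$ for $|x-\dot x|<r$ and zero otherwise, where $m\ge0$ is any integer.

### 7.1 Total recall

By Theorem 1, total recall fails exactly when the input region contains a collinear chain of spacing $2r$ such that neither point at distance $r$ beyond its ends is a location. For concentric balls in dimension $n\ge2$, Theorem 2 says that total recall holds exactly when

$$b>\sqrt{a^2+(2\lfloor a/r\rfloor+1)\,r^2}\,. \tag{EQ 18}$$

The classical sufficient condition $b>a+r$ is therefore sharp when $a/r$ is an integer, and only then.

### 7.2 Approximate recall

The four boldface statements of sections 5.0 and 6.0 combine, through section 3.1, into the following result.

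> **Theorem 3. Let $n\ge1$ and $1\le p<\infty$. Exclude the case in which $a=b$ is an integer multiple of $r$. Then finite sums of activation functions with locations in $B_b$ are dense in $L^p(B_a)$ if and only if**
>
> $$\begin{cases}b\ge r\lceil a/r\rceil&\text{when }n\text{ is odd or }a<r,\\[2pt] b>r\lfloor a/r\rfloor&\text{when }n\text{ is even and }a\ge r.\end{cases} \tag{EQ 19}$$

### 7.3 Conclusions

The assumption that all locations are present can be weakened as far as (EQ 18) for total recall on a ball, and no farther. In dimensions $n\ge2$ this always requires locations outside the input ball.

Approximate recall is governed by Huygens' principle. In odd dimensions the cancellation along a chain can be made exact, and it produces invisible functions. In even dimensions the Bessel functions carry a logarithm, which prevents exact cancellation once $a\ge r$ and $b>r\lfloor a/r\rfloor$.

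The critical radius for approximate recall has been found for all $a$. When $a$ is a multiple of $r$ that radius equals $a$, and I have not decided what happens at $b=a$ itself. Theorem 3 also gives no rate of approximation and no bound on the stored values. The Gaussian and exponential rules, which Danforth lists with the spherical one, are not treated here.

## 8.0 References

1. Agranovsky, M. and P. Kuchment (2009). The support theorem for the single radius spherical mean transform. arXiv:0905.1310.
2. Bardos, C., G. Lebeau and J. Rauch (1992). Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM Journal on Control and Optimization* 30:1024–1065.
3. Danforth, D. G. (1991). Total Recall in Distributive Associative Memories. RIACS Technical Report 91.03.
4. Ehrenpreis, L. (1960). Solution of some problems of division, Part IV. *American Journal of Mathematics* 82:522–588.
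5. Gohberg, I. C. and A. A. Semencul (1972). On the inversion of finite Toeplitz matrices and their continuous analogs. *Matematicheskie Issledovaniya* 7(2):201–223.
6. Hörmander, L. (1962). On the range of convolution operators. *Annals of Mathematics* 76:148–170.
7. Hörmander, L. (1983–85). *The Analysis of Linear Partial Differential Operators*, Vols. I and III. Berlin: Springer.
8. John, F. (1955). *Plane Waves and Spherical Means Applied to Partial Differential Equations.* New York: Interscience.
9. Koosis, P. (1988). *The Logarithmic Integral I.* Cambridge: Cambridge University Press.
10. Olver, F. W. J., D. W. Lozier, R. F. Boisvert and C. W. Clark, eds. (2010). *NIST Handbook of Mathematical Functions.* Cambridge: Cambridge University Press.
11. Quinto, E. T. (1993). Pompeiu transforms on geodesic spheres in real analytic manifolds. *Israel Journal of Mathematics* 84:353–363.
12. Rudin, W. (1991). *Functional Analysis*, second edition. New York: McGraw-Hill.
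13. Stein, E. M. and G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton: Princeton University Press.
14. Volchkov, V. V. (2003). *Integral Geometry and Convolution Equations.* Dordrecht: Kluwer.
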